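\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{conjecture}{Conjecture}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\D{\mathcal{D}}
\def\nubar{\overline{\nu}}

\title{\LARGE \bf Convex Tests for $\nu$: How Far the Gap Can Be Closed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convex upper bound on the robustness measure $\nu$ can be off by a factor $n$, the number of nodes. We study all tests that combine a diagonal scaling with one of $2^B$ convex upper bounds. A worst-case gap $\alpha\le n/4800$ requires $B=\Omega(n^{1+1/(45\alpha)})$. For $\alpha$ above an absolute constant, $B=O(n^{1+O(\log\alpha/\alpha)}\log^5 n)$ suffices, using only entrywise constraints. In particular, polylogarithmically many bits per node, on average, reduce the gap to $O(\log n)$, and cannot reduce it below order $\log n/\log\log n$.
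\end{abstract}

\section{Introduction}
A robustness measure helps in design only if we can constrain it. The usual route is an upper bound that becomes convex in the closed-loop gains once a multiplier is fixed. Kjellqvist and Doyle~\cite{KD} introduced the measure $\nu$, the reciprocal of the smallest total size of a destabilizing diagonal uncertainty, together with such a bound $\nubar$. Its multiplier is a diagonal scaling and its constraints are entrywise, which makes it suitable for distributed synthesis~\cite{LD}. However, $\nubar/\nu$ can be as large as $n$.

To locate the difficulty, take two rings that turn in opposite directions, with indices modulo $n$:
\begin{align*}
\mathbf R_1:\quad x_i(t+1)&=\delta_i x_{i+1}(t),\\
\mathbf R_2:\quad x_i(t+1)&=\delta_i x_{i-1}(t).
\end{align*}
Both have $\nu=1/n$. Their average couples each node to both neighbors with gain $1/2$. There $\delta_1=\delta_2=2$ already destroys stability, so $\nu\ge1/4$. No convex upper bound is accurate on both rings, and we will see that diagonal scaling does not help. A better test needs a multiplier that says more about the network, for instance which way the ring turns.

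This article determines, nearly, how much more the multiplier must say. We allow an arbitrary diagonal scaling free of charge, and $B$ further bits that select a convex bound. Improving the gap from $n$ to $n/4800$ already costs $n$ bits. With $O(n\log^6n)$ bits the gap falls all the way to $O(\log n)$, and the constraints are still entrywise. A constant gap is possible with $O(n^{1+\varepsilon})$ bits for every fixed $\varepsilon>0$, and impossible with $n^{1+o(1)}$ bits.

The best earlier bound we know of is $(1-\frac1n)\nubar+\frac1n\max_iM_{ii}$, where $M$ is the magnitude matrix. It is due to Elsner and Hadeler~\cite{EH}, and was connected to $\nu$ by Kjellson and Tegling~\cite{KT}. Its gap on a ring is $n-1$. Our methods draw on graph algorithms. One of our lower bounds follows the counting arguments on graphs of large girth used for metric embeddings~\cite{Mat} and distance oracles~\cite{TZ}. Our construction adapts the round-trip covers of Chechik, Liu, Rotem and Sidford~\cite{CLRS}. The new requirement is that the cover remain valid on a whole convex set of matrices.

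\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and compares $\nu$ with loop gains. Section~\ref{sec:tests} defines convex tests and states the main result. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs the tests. Section~\ref{sec:conc} describes what remains open.

\section{Preliminaries and notation}\label{sec:prelim}
Throughout, $n\ge3$, logarithms have base two, and $\rho$ is the spectral radius. We write $\D$ for the positive diagonal matrices $D=\diag(d)$. Implied constants are absolute unless stated otherwise.

\subsection{The measure and its upper bound}
The value of $\nu$ for a stable system depends only on its magnitude matrix $M\in\R_+^{n\times n}$~\cite[Prop.~1]{KD}. Every non-negative matrix is a magnitude matrix, so we work with matrices. By~\cite[Prop.~2]{KT},
\[
\nu(M)=\max\Big\{\rho(\diag(\delta)M):\delta\ge0,\ \sum_i\delta_i=1\Big\}.
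\]
Hence $\nu$ is continuous, homogeneous, entrywise non-decreasing and invariant under $M\mapsto DMD^{-1}$, and $\rho\le n\nu$. The upper bound of~\cite{KD} is
\[
\nubar(M)=\inf_{D\in\D}\max_{i,j}\,(DMD^{-1})_{ij}.
\]
It satisfies $\nu\le\nubar\le n\nu$. A \emph{ring} is the permutation matrix of an $n$-cycle, and it has $\nu=1/n$~\cite[Thm.~4]{KD}.

\subsection{Loop gains}
Walks are taken in the complete directed graph on the nodes, with diagonal entries included as edges. A \emph{loop} $C$ is a closed walk of length $|C|\ge1$ with no repeated node. Its gain $M(C)$ is the product of the entries of $M$ along it, and is unchanged by diagonal scaling. Put
\[
\kappa(M)=\max_C \frac{M(C)^{1/|C|}}{|C|}.
\]
We need the following comparison, for which any absolute constant would do. The proof replaces sums by maxima through a race of exponential variables, a device familiar from~\cite{LE}.

\begin{lemma}\label{lem:loop}
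$\kappa(M)\le\nu(M)\le4e\,\kappa(M)$.
\end{lemma}
\begin{proof}
For the first inequality, take $\delta$ uniform on a loop. For the second, it suffices by continuity to bound $\rho=\rho(\diag(\delta)M)$ when $M$ and $\delta$ have positive entries. The Perron vector $y$ then satisfies $\sum_i y_i/(My)_i=1/\rho$.

Take $2n$ independent variables $Y_i,Y_i'$ such that $1/Y_i$ and $1/Y_i'$ are exponential with rate $y_i$. Put $Z_i=\max_jM_{ij}Y_j$ and $Z_i'=\max_jM_{ij}Y_j'$. Then $1/Z_i'$ is exponential with rate $(My)_i$. Given $Y'$, the ratios $Z_i'/Y_i$ are independent exponentials of total rate $\Lambda=\sum_iy_i/Z_i'$, and $\mathbb E\Lambda=1/\rho$.

View these ratios as the first arrivals of independent Poisson processes. At most $\Pi(t)$ of them lie in $[0,t]$, where the superposition $\Pi$ has rate $\Lambda$. Given $Y'$, the process $\Pi(t)/t$ is a reverse martingale with mean $\Lambda$. Fix $\theta>2/\rho$. By Doob's inequality, the event
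\[
\#\{i:Z_i'/Y_i\le t\}\le\theta t\quad\text{for all }t>0
\]
fails with probability at most $\mathbb E\Lambda/\theta<1/2$. The same holds for the ratios $Z_i/Y_i'$. Fix an outcome in which both events occur.

Let $\hat Y_i=\max(Y_i,Y_i')$ and $\hat Z_i=\max_jM_{ij}\hat Y_j$. Since
\[
\hat Z_i/\hat Y_i\ge\min(Z_i'/Y_i,\ Z_i/Y_i'),
\]
the $r$th smallest of the ratios $\hat Z_i/\hat Y_i$ is at least $r/(2\theta)$. The map sending $i$ to an index that attains $\hat Z_i$ has a loop $C$, say of length $\ell$. On this loop,
\[
M(C)=\prod_{i\in C}\frac{\hat Z_i}{\hat Y_i}\ge\frac{\ell!}{(2\theta)^\ell}\ge\Big(\frac{\ell}{2e\theta}\Big)^\ell .
\]
Thus $\kappa(M)\ge1/(2e\theta)$. Let $\theta\downarrow2/\rho$.
\end{proof}

\section{Convex tests for $\nu$}\label{sec:tests}
We keep the two features of $\nubar$ that matter for design: it bounds $\nu$ from above, and it imposes a convex constraint when the multiplier is fixed.

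\begin{definition}[Convex test]\label{def:test}
A \emph{convex test with $B$ bits} is a family of at most $2^B$ functions $N_w:\R_+^{n\times n}\to[0,\infty]$, each with convex sublevel sets and with $N_w\ge\nu$. It has \emph{gap} $\alpha\ge1$ if
\[
\min_w\inf_{D\in\D}N_w(DMD^{-1})\le\alpha\,\nu(M)\quad\text{for all }M\ge0 .
\]
Let $B_n(\alpha)$ be the least number of bits of a convex test with gap $\alpha$.
\end{definition}

The multiplier is the pair $(D,w)$, and it may depend on $M$ in any way. The functions $N_w$ need not be norms, local, or efficiently computable. Both $\nubar$ and its refinement in~\cite{EH,KT} are tests with zero bits, so $B_n(n)=0$. Our main result covers the smaller gaps.

\begin{theorem}\label{thm:main}
For $1\le\alpha\le n/4800$,
\begin{equation}\label{eq:lower}
B_n(\alpha)\ge\tfrac1{22}\,n^{1+1/(45\alpha)} .
\end{equation}
There is an absolute constant $K$ such that, for $\alpha\ge K$,
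\begin{equation}\label{eq:upper}
B_n(\alpha)\le K\,n^{1+K(\log\alpha)/\alpha}\log^5n .
\end{equation}
\end{theorem}

Taking $\alpha=K\log n$ in \eqref{eq:upper}, and solving \eqref{eq:lower} for $\alpha$, gives the following.

\begin{corollary}
Some convex test with $O(n\log^6n)$ bits has gap $O(\log n)$. For each fixed $p$, every convex test with $O(n\log^pn)$ bits has gap $\Omega(\log n/\log\log n)$, with a constant depending on $p$.
\end{corollary}

\section{Lower bounds}\label{sec:lower}
Matrices certified by the same convex function cannot together form a short loop of large gain.

\begin{lemma}\label{lem:env}
Let $N\ge\nu$ have convex sublevel sets. Let $V$ be the entrywise maximum of finitely many matrices $X$ with $N(X)\le\tau$. Then $V(C)\le(\tau\ell^2)^\ell$ for every loop $C$ of length $\ell$.
\end{lemma}
\begin{proof}
For each edge of $C$, choose a matrix that attains $V$ there. The average $\bar X$ of these $\ell$ matrices has $\bar X(C)\ge V(C)/\ell^\ell$. It also has $\kappa(\bar X)\le N(\bar X)\le\tau$, so $\bar X(C)\le(\tau\ell)^\ell$.
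\end{proof}

\subsection{Rings}
\begin{theorem}\label{thm:rings}
A convex test with $B$ bits and gap $\alpha$ satisfies
\[
B\ge\frac n2\log\frac{n}{1200\,\alpha}.
\]
If $B=0$, then $\alpha\ge n/4$.
\end{theorem}
\begin{proof}
Fix $\tau>\alpha/n$. Assign to each of the $(n-1)!$ rings $P$ a pair $(D,w)$ with $N_w(DPD^{-1})\le\tau$. Some $w$ is assigned to $r\ge(n-1)!/2^B$ rings. Let $V$ be the entrywise maximum of these $r$ scaled rings. Then $V(C)\ge1$ on each of the $r$ corresponding loops.

If $B=0$, these loops include one together with its reverse. Hence $V_{ij}V_{ji}\ge1$ for some $i\ne j$. Lemma~\ref{lem:env} gives $\tau\ge1/4$, and so $\alpha\ge n/4$.

In general, let $\tilde V$ be the entrywise square root of $V$. Lemma~\ref{lem:env} says that $\kappa(\tilde V)\le\sqrt\tau$. By Lemma~\ref{lem:loop}, $\rho(\tilde V)\le4en\sqrt\tau$. Therefore
\[
nr\le\tr\tilde V^n\le n(4en\sqrt\tau)^n .
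\]
Since $(n-1)!\ge(n/e)^{n-1}\ge(n/(1.15e))^n$, we obtain
\[
2^B\ge(4.6e^2\sqrt\tau)^{-n}\ge(1200\tau)^{-n/2}.
\]
Let $\tau\downarrow\alpha/n$.
\end{proof}

\subsection{Networks without short loops}
For small gaps we use networks with many more than $n$ links, which are robust whichever way each link points. Put $\eta=n^{1/(45\alpha)}$ and $\tau_0=0.248$. The graph below is a standard greedy one.

\begin{lemma}\label{lem:girth}
There is a simple undirected graph $H$ on $n$ nodes, with $m\ge n(\eta-2)/2$ edges, such that the adjacency matrix $A$ of every orientation of $H$ satisfies $\alpha\nu(A)<\tau_0$.
\end{lemma}
\begin{proof}
Let $g=\lceil44\alpha\rceil$ and $r=\lfloor\eta\rfloor$, so that $r^g\le n$. Take $H$ edge-maximal among graphs with all degrees at most $r$ and no cycle of length at most $g$. By maximality, any two nodes of degree less than $r$ are within distance $g-1$. The number of such nodes is thus at most
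\[
\sum_{i=0}^{g-1}(r-1)^i\le r^{g-1}\le n/r,
\]
and $m\ge n(r-1)/2$. Every orientation has $\kappa(A)\le1/g$. Lemma~\ref{lem:loop} gives $\alpha\nu(A)\le e/11<\tau_0$.
\end{proof}

\begin{theorem}\label{thm:girth}
If $\eta\ge22$, then $B_n(\alpha)\ge n\eta/5$.
\end{theorem}
\begin{proof}
Take a test with $B$ bits and gap $\alpha$. Assign to each of the $2^m$ orientations $A$ of $H$ a pair $(D,w)$ with $N_w(DAD^{-1})\le\tau_0$. Fix $w$, and let $V$ be the entrywise maximum of the scaled orientations assigned to it. Lemma~\ref{lem:env} gives $V_{ij}V_{ji}\le(4\tau_0)^2<1$ for $i\ne j$.

Consider one of these orientations, its scaling $d$, and an edge $\{i,j\}$ with $i<j$. If $A_{ij}=1$, then $d_i/d_j\le V_{ij}$. If $A_{ji}=1$, then $d_i/d_j\ge1/V_{ji}>V_{ij}$. So $A$ is determined by which of the $m$ linear forms $d_i-V_{ij}d_j$ are positive.

Any $n+1$ linear forms on $\R^n$ are dependent, so they cannot realize all $2^{n+1}$ positivity patterns. By Sauer's lemma~\cite{Sauer}, our $m$ forms realize at most $\sum_{i\le n}\binom mi\le(em/n)^n$ patterns. Hence $2^m\le2^B(em/n)^n$. As $m\ge10n$, this gives
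\[
B\ge m-n\log(em/n)\ge m/2\ge n\eta/5. \qedhere
\]
\end{proof}

If $\eta<22$ and $\alpha\le n/4800$, Theorem~\ref{thm:rings} gives $B_n(\alpha)\ge n\ge n\eta/22$. Together with Theorem~\ref{thm:girth}, this proves \eqref{eq:lower}.

\subsection{Real multipliers}
For monotone bounds of moderate algebraic complexity, the same networks also force many real parameters. Let $E_{ij}$ be the matrix with a single unit entry at $(i,j)$.

\begin{prop}
Let $N_\xi\ge\nu$, for $\xi\in\Xi\subset\R^p$ with $p\ge1$, be entrywise non-decreasing functions with convex sublevel sets. Suppose that $\inf_\xi N_\xi\le\alpha\nu$. Suppose also that, for each $(i,j)$, whether $N_\xi(E_{ij})\le\tau_0$ is determined by the signs of $s\ge1$ polynomials in $\xi$ of degree at most $s$. Then
\[
p\log(8es^2n^2)\ge n(\eta-2)/2 .
\]
\end{prop}
\begin{proof}
Take $H$ from Lemma~\ref{lem:girth}. We may assume $p<m$. For each orientation $A$, choose $\xi$ with $N_\xi(A)\le\tau_0$. If $A_{ij}=1$, then $N_\xi(E_{ij})\le\tau_0$ by monotonicity, and $N_\xi(E_{ji})>\tau_0$ by Lemma~\ref{lem:env}. Thus $sm$ polynomials realize at least $2^m$ sign patterns. By Warren's bound, in the form given in~\cite{GJ}, $sm\ge p$ polynomials of degree at most $s$ in $p$ variables realize at most $(8es^2m/p)^p$ sign patterns.
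\end{proof}

\section{A test with a small gap}\label{sec:upper}
For fixed $D$, the bound $\nubar$ compares $M_{ij}$ with $d_j/d_i$, which depends only on data held by nodes $i$ and $j$. Our tests have the same form, with more data at the nodes.

\begin{theorem}\label{thm:upper}
For each integer $k\ge1$, there is a convex test with gap $O(k\log2k)$ and $O(n^{1+1/k}\log^5n)$ bits. Its members are weighted maximum norms,
\[
N_w(X)=\max_{i,j}X_{ij}/U^w_{ij}.
\]
The word $w$ consists of one label per node, of varying lengths, and $U_{ij}^w$ depends only on the labels of $i$ and $j$.
\end{theorem}

Choosing $k$ to be a small multiple of $\alpha/\log\alpha$ gives \eqref{eq:upper}.

The ring suggests the construction. No scaling makes all its entries small, but on any proper arc some scaling does. We therefore cover the network by overlapping pieces and scale each piece separately. The work lies in certifying, by entrywise inequalities, that every short loop of large gain stays inside one piece.

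\subsection{Splitting a network}
We pass to logarithms. Let $a$ be a real matrix and $S$ a set of nodes. The \emph{mean} of a closed walk is the average of the entries of $a$ along it. At \emph{level} $\lambda$, the \emph{cost} of a walk is the sum of $\lambda-a_{uv}$ over its edges. A vector $x$ is a \emph{$\lambda$-scaling on $S$} if
\begin{equation}\label{eq:scaling}
a_{uv}+x_u-x_v\le\lambda
\end{equation}
for all $u,v\in S$. This property survives adding a constant and taking pointwise maxima.

\begin{definition}[Split]
A \emph{split} of $S$ with level $\lambda$ and margin $b>0$ consists of:
\begin{itemize}
\item vectors $x^1,\dots,x^L\in\Z^S$;
\item an ordered partition of $S$ into blocks $T_1,T_2,\dots$, for which we write $W_s=\bigcup_{s'\ge s}T_{s'}$;
\item for each $s$, integer offsets $z_s^1,\dots,z_s^{L_s}$ with $1\le L_s\le L$, which define $y^s=\max_{r\le L_s}(x^r-z_s^r)$;
\item for each $s$, a vector $\psi^s\in\Z_{\ge0}^{W_s}$ with $\psi^s\ge b$ on $T_s$.
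\end{itemize}
Its \emph{children} are the sets $S_s=\{u\in W_s:\psi^s_u>0\}$. A matrix $a$ \emph{passes} the split if every $x^r$ is a $\lambda$-scaling on $S$, and every $y^s+\psi^s$ satisfies \eqref{eq:scaling} for $u\in S_s$, $v\in W_s$.
\end{definition}

Each node $u\in S$ stores a name for the split, the level, the values $x_u^r$ and the index of its block. For each child $S_s$ containing it, the node also stores $s$, the offsets $z_s^r$ and $\psi_u^s$. Passing the split is then a list of upper bounds on single entries $a_{uv}$, each computable from the data at $u$ and $v$. The total storage is $O(L\sum_s|S_s|)$ integers.

\begin{lemma}\label{lem:split}
If a real matrix passes a split of $S$, then each of its loops in $S$ of cost less than $b$ lies in a child.
\end{lemma}
\begin{proof}
Let $T_s$ be the first block that the loop $C$ meets, so that $C\subset W_s$. The vector $y^s$ is a $\lambda$-scaling on $W_s$. So is $y^s+\psi^s$: for $u\notin S_s$, its inequalities follow from those of $y^s$, because $\psi^s_u=0\le\psi^s_v$. On each edge of $C$ we therefore have
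\[
\psi_u^s-\psi_v^s\le\lambda-a_{uv}-y_u^s+y_v^s .
\]
The right-hand sides are non-negative and sum to the cost of $C$. Starting from a node with $\psi^s\ge b$, we conclude that $\psi^s>0$ on all of $C$.
\end{proof}

\subsection{Choosing the splits}
In a \emph{tree of splits}, each set is either split or declared a leaf. The next lemma produces leaves that have short round trips and little overlap. Its region-growing rule goes back to Seymour~\cite{Sey}. The pruning by landmarks, and the resulting radius $k\log k$, come from~\cite{CLRS}. We give a deterministic version in which every step is a split.

\begin{lemma}\label{lem:cover}
Let $k\ge2$, $b\ge1$ and $\lambda$ be integers, and put $q=\lceil k\log k\rceil$. Let the integer matrix $a$ have no loop of negative cost in a set $S$ of $m$ nodes. Then $a$ passes a tree of splits with root $S$, level $\lambda$ and margin $b$, such that:
\begin{enumerate}
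\item the sizes of the leaves sum to at most $m^{1+1/k}$;
\item each leaf $F$ has a center $v\in S$, and each $u\in F$ has walks in $S$ from and to $v$ of total cost at most $3qb$;
\item the tree stores $O(m^{1+2/k}\log^2 2m)$ integers.
\end{enumerate}
\end{lemma}
\begin{proof}
A single node is declared a leaf, with empty walks in 2). Let $m\ge2$, and let $\dist(u,v)$ be the least cost of a walk from $u$ to $v$ in $S$. Both $\dist(\cdot,r)$ and $-\dist(r,\cdot)$ are $\lambda$-scalings on $S$.

We maintain a set $W$ of unassigned nodes, initially $S$, and a list $\mathcal L$ of landmarks, initially one arbitrary node. The vectors $x^r$ will be $\dist(\cdot,r)$ for $r\in\mathcal L$. Define the detours
\begin{align*}
\Delta_v(u,r)&=\dist(v,u)+\dist(u,r)-\dist(v,r),\\
\phi_v(u)&=\max_{r\in\mathcal L}\Delta_v(u,r).
\end{align*}
Then $\phi_v\ge0$ and $\phi_v(v)=0$. Moreover,
\begin{equation}\label{eq:detour}
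\Delta_v(u,r)+\Delta_v(r,u)=\dist(u,r)+\dist(r,u).
\end{equation}

For $v\in W$ and an integer $i\ge0$, let $n_i\ge1$ be the size of $\{u\in W:\phi_v(u)\le ib\}$. To \emph{cut at $(v,i)$} is to make this set the next block and then remove it from $W$. The offsets are $\dist(v,r)$ for the current landmarks, and
\[
\psi=\max\{0,(i+1)b-\phi_v\}.
\]
The resulting child has at most $n_{i+1}$ nodes. Since $\phi_v=\dist(v,\cdot)+y$, we have
\[
y+\psi=\max\{y,\ (i+1)b-\dist(v,\cdot)\}.
\]
This is a $\lambda$-scaling, so $a$ satisfies the inequalities of every cut.

Put $\sigma=m^{1-1/k}/2$, and for $v\in W$ let
\begin{align*}
\mathcal P(v)&=\{u\in W:\phi_v(u)\le qb\},\\
\mathcal Q(v)&=\{u\in W:\dist(u,v)+\dist(v,u)\le2qb\}.
\end{align*}
While $W$ is non-empty, perform the first applicable step below.

\emph{Step A: some $v\in W$ has $|\mathcal P(v)|\le\sigma$.} There is an $i<q$ with
\begin{equation}\label{eq:growA}
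n_{i+1}^{1+1/k}\le m^{1/k}n_i .
\end{equation}
Otherwise $(1+1/k)\log(m/n_{i+1})<\log(m/n_i)$ for all $i<q$. Since $(1+1/k)^q\ge k$, that would give $\log(m/n_q)<(\log m)/k$, contradicting $n_q\le\sigma$. Cut at $(v,i)$ and treat the child recursively. It has at most $m/2$ nodes.

\emph{Step B: some $v\in W$ has $|\mathcal Q(v)|\ge\sigma/2$.} Append $v$ to $\mathcal L$. Now $\phi_v(u)=\dist(v,u)+\dist(u,v)$. As $1\le n_i\le m$, some $i$ with $2q\le i<2q+k$ satisfies
\begin{equation}\label{eq:growB}
n_{i+1}\le m^{1/k}n_i .
\end{equation}
Cut at $(v,i)$ and declare the child a leaf. It satisfies 2) because $2q+k\le3q$. This step removes at least $\sigma/2$ nodes, so it occurs at most $4m^{1/k}$ times.

\emph{Step C: otherwise.} For each $v\in W$, at least $|\mathcal P(v)|\sigma/2$ ordered pairs $u,r\in\mathcal P(v)$ have $r\notin\mathcal Q(u)$. This set of pairs is symmetric, so by \eqref{eq:detour} at least half of them have $\Delta_v(u,r)>qb$. For such a pair, making $r$ a landmark removes $u$ from $\mathcal P(v)$.

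Let $\Phi=\sum_{v\in W}|\mathcal P(v)|$. By averaging, some $r$ decreases $\Phi$ by at least $\Phi\sigma/(4m)=\Phi/(8m^{1/k})$. Append that $r$ to $\mathcal L$. No step increases $\Phi$, and $1\le\Phi\le m^2$ while $W$ is non-empty. So Step C occurs $O(m^{1/k}\log m)$ times.

The process thus ends with a split that has $L=O(m^{1/k}\log m)$. Give a leaf $F$ from Step B the weight $|F|$, and any other set $S'$ in the tree the weight $|S'|^{1+1/k}$. The blocks partition the parent, so by \eqref{eq:growA} and \eqref{eq:growB} its children have total weight at most its own. This proves 1). It also shows that the splits at any one depth store $O(m^{1+2/k}\log m)$ integers. The depth is $O(\log m)$, which proves 3).
\end{proof}

\subsection{Lowering the level}
A piece with short round trips admits a better scaling, because a long loop of large mean would yield a short one. A related use of low-diameter pieces appears in shortest-path algorithms~\cite{BNW}. We assume that
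\begin{equation}\label{eq:walks}
\text{closed walks of length $\ell$ have mean at most $\log2\ell$.}
\end{equation}

\begin{lemma}\label{lem:drop}
Let $a$ satisfy \eqref{eq:walks}, and let every loop in $S$ have mean at most $\lambda-1$. Let $F\subset S$, $v\in S$, and let $R\ge1$ be an integer. Suppose each $u\in F$ has walks in $S$ from and to $v$ of total cost at most $R$. Then every loop in $F$ has mean at most $\log12R$.
\end{lemma}
\begin{proof}
We may assume $\lambda\ge\log6R$, since the claim is immediate otherwise. The cost of a closed walk in $S$ is at least its length. Hence the two walks of each $u\in F$ have total length at most $R$.

Take a loop in $F$ of mean $\mu$, and list its nodes periodically as $u_1,u_2,\dots$. Let $\Gamma_s$ go from $v$ to $u_s$, follow the loop for $R$ steps, and return from $u_{s+R}$ to $v$. Averaged over one period of $s$, the cost of $\Gamma_s$ is at most $R(\lambda-\mu)+R$. Each $\Gamma_s$ has length between $R$ and $3R$, so by \eqref{eq:walks} its cost is at least $R(\lambda-\log6R)$. Thus $\mu\le1+\log6R$.
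\end{proof}

\subsection{Assembling the test}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $k\le\lceil\log n\rceil$, since the test for that value also serves all larger $k$. We construct a word for each $M$ with $\nu(M)\le1$.

\emph{Rounding.} Since $\nubar(M)\le n$, some $X=DMD^{-1}$ has all entries at most $2n$. Raise the entries below $(2n)^{-n}$ to that value. A loop through a raised entry has gain at most one. Any other loop of length $\ell$ has gain at most $\ell^\ell$, because $\kappa(X)\le1$. Therefore
\[
a_{uv}=\big\lceil\log\max\{X_{uv},(2n)^{-n}\}\big\rceil
\]
satisfies \eqref{eq:walks} for loops, and hence for all closed walks. Also $X_{uv}\le2^{a_{uv}}$ and $|a_{uv}|=O(n\log n)$.

\emph{Parameters.} For $j\ge1$, put $k_j=3kj^2$ and $q_j=\lceil k_j\log k_j\rceil$. Let $\beta$ be the least integer with
\[
2^\beta\ge144\sup_{j\ge1}j2^{-j}q_j .
\]
Then $\beta\ge0$ and $2^\beta=O(k\log2k)$. We carry out the construction below once for each $h\in\{1,2,4,\dots\}$ with $h<2n$. Put $\lambda_j=\log h+\beta+j$ for $j\ge0$, and $R_j=3q_jjh$ for $j\ge1$. By the choice of $\beta$,
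\begin{equation}\label{eq:levels}
\log12R_j\le\lambda_{j-1}-1 .
\end{equation}

\emph{Construction.} Let $J=\lceil\log n\rceil+2$. We build families of sets $\mathcal F_J,\dots,\mathcal F_0$ such that every loop in a member of $\mathcal F_j$ has mean at most $\lambda_j-1$. By \eqref{eq:walks}, we can let $\mathcal F_J$ consist of the set of all nodes.

Given $\mathcal F_j$ with $j\ge1$, apply Lemma~\ref{lem:cover} to each member, with parameter $k_j$, level $\lambda_j$ and margin $jh$. Let $\mathcal F_{j-1}$ consist of all the leaves. Lemma~\ref{lem:drop} and \eqref{eq:levels} give the required bound on their means. Finally, store a $\lambda_0$-scaling on each member of $\mathcal F_0$, namely the distance to one of its nodes at level $\lambda_0$.

Let $w$ consist of everything stored, over all $h$. Let $\hat a$ be the entrywise largest matrix that passes all the splits and satisfies \eqref{eq:scaling} for all the final scalings. Its entries are finite, since a root split constrains every pair of nodes. The entry $\hat a_{uv}$ is determined by the data at $u$ and $v$, and $\hat a\ge a$. Define
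\[
U_{uv}^w=2^{\hat a_{uv}}/(8e\,2^\beta).
\]

\emph{Validity.} Let $C$ be a loop of length $\ell$, and take $h$ with $\ell\le h<2\ell$. Suppose that the mean of $C$ under $\hat a$ exceeds $\lambda_0$. Then, for each $j\ge1$, its cost under $\hat a$ at level $\lambda_j$ is less than $j\ell\le jh$. Applying Lemma~\ref{lem:split} to $\hat a$ repeatedly places $C$ inside a member of $\mathcal F_0$. This contradicts the $\lambda_0$-scaling on that member.

So the mean is at most $\lambda_0\le\log2\ell+\beta$, which gives $\kappa(U^w)\le1/(4e)$. By Lemma~\ref{lem:loop}, $\nu(U^w)\le1$. Monotonicity and homogeneity of $\nu$ now give $N_w\ge\nu$ on all non-negative matrices.

\emph{Gap.} Let the test consist of all norms $N_w$ obtained in this way. Since $X_{uv}\le2^{\hat a_{uv}}$, we have $N_w(DMD^{-1})\le8e\,2^\beta$ for the word built from $M$. By homogeneity, the test has gap $8e\,2^\beta=O(k\log2k)$.

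\emph{Size.} By Lemma~\ref{lem:cover}, the members of $\mathcal F_j$ have total size at most $n^{1+\sum_{i>j}1/k_i}$. For $j\ge1$,
\[
\frac2{k_j}+\sum_{i>j}\frac1{k_i}\le\frac{1+\pi^2/6}{3k}\le\frac1k .
\]
Hence each pair $(h,j)$ contributes $O(n^{1+1/k}\log^2n)$ integers, and the final scalings contribute no more. There are $O(\log^2n)$ such pairs. Every stored integer has magnitude polynomial in $n$. Thus $w$ has $O(n^{1+1/k}\log^5n)$ bits.
\end{proof}

\section{Conclusions}\label{sec:conc}
With a diagonal scaling as the only multiplier, no convex bound improves the worst-case gap of $\nubar$ by more than a factor of four. Scalings on overlapping subnetworks reduce the gap to $O(\log n)$, with entrywise constraints and polylogarithmic average storage per node. No convex test of that size does better by more than a factor of order $\log\log n$.

The results are asymptotic, and our constants are large. The multiplier is found centrally, and we bound the average label length, not the largest. The exponents in Theorem~\ref{thm:main} also differ by a factor of order $\log\alpha$, which comes from Step A. We expect the lower bound to have the correct form.

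\begin{conjecture}
There is an absolute constant $K$ such that $B_n(\alpha)\le Kn^{1+K/\alpha}\log^Kn$ for all $\alpha\ge K$.
\end{conjecture}

\end{document}
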